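\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W_n}
\newcommand{\TEPE}{\mathrm{TEPE}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hth}{\widehat\theta}
\newcommand{\hw}{\widehat w}
\newcommand{\hd}{\widehat\delta}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\by}{\boldsymbol y}
\newcommand{\be}{\boldsymbol\varepsilon}

\begin{document}

\title{Proving the optimality of model averaging under covariate shift\\ by one comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the covariate distribution changes between training and prediction, least squares can be reweighted by a power of the estimated density ratio. Zhang, Xie and Zhang (2026) average these fits over a grid of powers. Their main theorem states that, under misspecification, the selected average is asymptotically as accurate as the best convex combination. Its proof approximates the selection criterion and the risk uniformly over the simplex. We give an elementary proof of about one page that needs neither approximation. No linear predictor has smaller risk than the target projection, the fully weighted fit is consistent for that projection, and one comparison of criterion values places the selected average near the fully weighted fit. A deterministic matrix inequality controls all the other candidates. The argument proves the whole theorem under weaker conditions and supplies a rate. A short addition removes the restriction on the number of candidates.
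\end{abstract}

\section{Introduction}
\label{sec:intro}

A regression rule is often trained on one population and used on another. Under covariate shift, the two populations share the conditional law of the response but have different covariate laws. If the working model is misspecified, ordinary least squares (OLS) then generally converges to the wrong coefficient for target prediction. Importance-weighted least squares (IWLS) removes this bias at a possible cost in variance, and raising the importance weights to a power $\lambda\in[0,1]$ interpolates between the two fits \citep{Shimodaira2000}. A single power can be chosen by estimating the generalization error \citep{SugiyamaMuller2005} or by weighted cross-validation \citep{Sugiyamaetal2007}.

\citet{ZXZ2026} propose instead to combine the fits over a grid of $M_n$ powers, a method they call adaptive importance-weighted model averaging (AIWMA). Their main result, Theorem~3 of that paper, is the asymptotic optimality of the selected weights under misspecification. The proof, which is the only one we are aware of, follows the classical route of \citet{Li1987}, \citet{Hansen2007} and \citet{Wanetal2010}. Two auxiliary lemmas and part of the proof of an earlier theorem show that all candidates converge uniformly to their population limits, and that the risk converges uniformly to its population version. The criterion is then shown to approximate the risk uniformly. This last step has three remainder terms, one of which calls for a fourth-moment bound on $M_n^2$ quadratic forms in the errors.

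This paper gives a proof that avoids these steps. The approximation error of the working model is a lower bound for the risk of every average, so it suffices to show that the selected average nearly attains it. The criterion is the squared distance to the IWLS fit plus a small penalty, so its minimizer lies near that fit. Thus IWLS is the only candidate whose convergence has to be proved. For the others we need just a variance bound, and this follows from the inequality $d/D\le d^\lambda\le D$, valid when $0\le d\le D$ and $D\ge1$. The only probability tools in the proof are the inequalities of Markov and Chebyshev.

Several ingredients have earlier sources. The orthogonal decomposition of the risk and the consistency of IWLS are standard, and both appear in \citet{ZXZ2026}. Comparing a minimizer with one vertex of the simplex is also familiar: those authors do so at the OLS vertex in their separate result on weight concentration. The closest strategy we know is that of \citet{XuZhang2024}, who analyze the optimality ratio for nested least-squares models by passing through a single candidate, the true model. Our extension to arbitrary grids borrows the use of monotone weights from the theory of ordered smoothers \citep{Kneip1994,BellecYang2019}. Oracle inequalities for convex aggregation of affine estimators \citep{Bellec2018,Peng2026} are related, but they concern in-sample loss and different criteria. No result of these papers is assumed in our proofs.

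Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:aiwma} defines the estimator. Section~\ref{sec:theory} states the results and checks that they contain the original theorem. Section~\ref{sec:conclusion} comments on their meaning. The proofs are in the Supplementary Material.

\section{Problem setup}
\label{sec:setup}

\subsection{Covariate shift}

We work in the model of \citet{ZXZ2026}. The data are an i.i.d.\ source sample $\{(x_i,y_i)\}_{i=1}^{n_s}$ and an independent i.i.d.\ sample $\{x_j'\}_{j=1}^{n_t}$ of target covariates. Limits refer to $n=\min\{n_s,n_t\}\to\infty$. Write $\E_S$ and $\E_T$ for expectations over one source observation and one target observation. The law of $y$ given $x$ is the same in both populations, and
\[
y=f(x)+\varepsilon,\qquad \E(\varepsilon\mid x)=0,\qquad \E(\varepsilon^2\mid x)=\sigma^2\in(0,\infty).
\]
The target covariate law has density $\delta$ with respect to the source covariate law. Hence $\E_T\,g=\E_S(\delta g)$ for every target-integrable $g(x,y)$.

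Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. For symmetric matrices, $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues, and $A\preceq B$ means that $B-A$ is positive semidefinite.

\subsection{The target projection}

Predictions have the form $h(x)^\top\theta$, where the basis $h$ has fixed dimension $p<n_s$ and first coordinate $1$. In particular, $\|h\|\ge1$. Put
\[
R(\theta)=\E_T\{(f-h^\top\theta)^2\},\qquad \Sigma=\E_T(hh^\top).
\]
Let $\theta^*$ minimize $R$ over $\mathbb R^p$, and let $b=f-h^\top\theta^*$. The normal equations $\E_T(hb)=0$ give
\begin{equation}
\label{eq:pyth}
R(\theta)=\E_T(b^2)+\|\Sigma^{1/2}(\theta-\theta^*)\|^2 .
\end{equation}
Let $H$ be the matrix with rows $h(x_i)^\top$, and let $\by$, $\bb$ and $\be$ have entries $y_i$, $b(x_i)$ and $\varepsilon_i$. Then $\by=H\theta^*+\bb+\be$.

\section{Adaptive importance-weighted model averaging}
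\label{sec:aiwma}

Let $\F$ be the $\sigma$-field of the two covariate samples, and let $\hd_i\ge0$ be an $\F$-measurable estimate of $\delta(x_i)$. Fix a grid $0=\lambda_1<\dots<\lambda_M=1$, where $M=M_n$ may grow with $n$. With the convention $0^0=1$, the candidates are $\hth_m=L_m\by$, where
\[
L_m=A_m^{-1}H^\top\widehat\Delta_m,\qquad
A_m=H^\top\widehat\Delta_mH,\qquad
\widehat\Delta_m=\operatorname{diag}(\hd_1^{\lambda_m},\dots,\hd_{n_s}^{\lambda_m}).
\]
Thus $\hth_1$ is the OLS fit and $\hth_M$ is the IWLS fit. The proof will show that, with probability tending to one, all the $A_m$ are invertible.

For $w$ in the simplex $\W=\{w\in[0,1]^M:\sum_mw_m=1\}$, set $L(w)=\sum_mw_mL_m$ and $\hth(w)=L(w)\by$. Since $L_mH=I_p$,
\begin{equation}
\label{eq:linear}
\hth(w)-\theta^*=L(w)\bb+L(w)\be .
\end{equation}
The AIWMA weight vector $\hw$ is any measurable minimizer over $\W$ of
\begin{equation}
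\label{eq:criterion}
C(w)=\|\hS^{1/2}\{\hth(w)-\hth_M\}\|^2+\phi_n\widehat\sigma^2\tr\{\hS L(w)L_M^\top\}.
\end{equation}
Here $\phi_n>0$ is a deterministic penalty level, and
\[
\hS=\frac1{n_t}\sum_{j=1}^{n_t}h(x_j')h(x_j')^\top,\qquad
\widehat\sigma^2=\frac{\|\by-H\hth_1\|^2}{n_s-p}.
\]
We write $w^{(M)}=(0,\dots,0,1)^\top$ for the IWLS vertex.

\section{Theoretical properties of AIWMA}
\label{sec:theory}

The target excess prediction error of a fixed weight vector is $\TEPE(w)=\E[R\{\hth(w)\}\mid\F]$. As in \citet{ZXZ2026}, $\TEPE(\hw)$ is this function evaluated at $\hw$. Their rate conditions are expressed through
\[
\xi_n=\inf_{w\in\W}R\Big\{\sum_{m=1}^Mw_m\theta^*(\lambda_m)\Big\},
\]
where $\theta^*(\lambda)$ minimizes $\E_S\{\delta^\lambda(f-h^\top\theta)^2\}$. At $\lambda_M=1$ this objective is $R$ itself, so $\theta^*(\lambda_M)=\theta^*$. The infimum is therefore attained at $w^{(M)}$, and
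\begin{equation}
\label{eq:xi}
\xi_n=\E_T(b^2).
\end{equation}
Given $\F$, the vector $\be$ has mean zero and covariance $\sigma^2I_{n_s}$. Hence \eqref{eq:pyth}, \eqref{eq:linear} and \eqref{eq:xi} yield
\begin{equation}
\label{eq:tepe}
\TEPE(w)=\xi_n+\|\Sigma^{1/2}L(w)\bb\|^2+\sigma^2\|\Sigma^{1/2}L(w)\|^2\ \ge\ \xi_n
\qquad(w\in\W).
\end{equation}

By \eqref{eq:xi}, $\xi_n$ is constant when the data-generating law is fixed. To cover the case $\xi_n\to0$ as well, we allow that law to depend on $n$, with $p$, $\sigma^2$ and the constants in the assumptions below held fixed.

\subsection{Asymptotic optimality under model misspecification}

Let $\gamma_n=\max_{i\le n_s}|\hd_i-\delta(x_i)|$. We use four conditions.

\begin{assumption}
\label{a:eig}
$\lambda_{\min}(\Sigma)\ge c_1$ for a constant $c_1>0$.
\end{assumption}

\begin{assumption}
\label{a:mom}
$\E_S\|h\|^4\le K$ and $\E_S(b^2\|h\|^2)\le K$ for a constant $K<\infty$.
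\end{assumption}

\begin{assumption}
\label{a:ratio}
$\delta\le\overline\delta$ almost surely under the source law, for a constant $\overline\delta<\infty$.
\end{assumption}

\begin{assumption}
\label{a:rate}
$\xi_n>0$, $(M_n+\phi_n)/n_s=o(\xi_n)$ and $\gamma_n^2=o_p(\xi_n)$.
\end{assumption}

All four follow from the hypotheses of Theorem~3 of \citet{ZXZ2026}. Assumptions~\ref{a:eig} and~\ref{a:mom} are the case $\lambda=1$ of their Assumptions~1 and~3, which are imposed for all $\lambda\in[0,1]$. Assumption~\ref{a:ratio} is their Assumption~4. Their rate condition, Assumption~6, presupposes $\xi_n>0$ and reads
\begin{equation}
\label{eq:original}
\frac{M_n^2}{n\xi_n^2}\to0,\qquad \frac{\phi_n}{n\xi_n}\to0,\qquad
\kappa_n:=\max_{m,i}|\hd_i^{\lambda_m}-\delta(x_i)^{\lambda_m}|=o_p(\xi_n).
\end{equation}
Since $\|h\|\ge1$, we have $\E_S(b^2)\le K$, and so $\xi_n\le\overline\delta K$ by \eqref{eq:xi}. Also $\gamma_n\le\kappa_n$. Thus \eqref{eq:original} implies Assumption~\ref{a:rate}, because
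\[
\frac{M_n+\phi_n}{n_s\xi_n}\le\xi_n\frac{M_n^2}{n\xi_n^2}+\frac{\phi_n}{n\xi_n},
\qquad
\frac{\gamma_n^2}{\xi_n}\le\xi_n\Big(\frac{\kappa_n}{\xi_n}\Big)^2 .
\]
Their remaining hypothesis, a bound on $\E(\varepsilon^4\mid x)$, is not needed.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{a:eig}--\ref{a:rate},
\begin{equation}
\label{eq:rate}
\TEPE(\hw)=\xi_n+O_p\Big(\frac{M_n+\phi_n}{n_s}+\gamma_n^2\Big),
\end{equation}
and
\begin{equation}
\label{eq:opt}
\frac{\TEPE(\hw)}{\inf_{w\in\W}\TEPE(w)}\xrightarrow{p}1 .
\end{equation}
\end{theorem}

Statement \eqref{eq:opt} is the conclusion of Theorem~3 of \citet{ZXZ2026}, so Theorem~\ref{thm:main} contains that result in full. For a fixed misspecified model, it allows $M_n=o(n_s)$ candidates in place of $M_n=o(n^{1/2})$.

\subsection{Grids of arbitrary size}

The number of candidates enters the proof of Theorem~\ref{thm:main} at one place, where a maximum is bounded by a sum. Kolmogorov's inequality improves that step and gives the following complement, which is not used to prove Theorem~\ref{thm:main}.

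\begin{theorem}
\label{thm:grid}
Let Assumptions~\ref{a:eig}--\ref{a:ratio} hold, let $\gamma_n=o_p(1)$, and put $s_n=(1+\phi_n)/n_s+\gamma_n^2$. For any sequence of grids, each of
\[
\TEPE(\hw),\qquad R\{\hth(\hw)\},\qquad \E[R\{\hth(\hw)\}\mid\F]
\]
equals $\xi_n+O_p(s_n)$. In particular, \eqref{eq:opt} holds whenever $\xi_n>0$ and $s_n=o_p(\xi_n)$.
\end{theorem}

The second quantity is the realized target loss. The third is the conditional risk that accounts for the dependence of $\hw$ on the responses. Since $R\ge\xi_n$ everywhere, optimality holds for these two measures under the same conditions.

\section{Concluding remarks}
\label{sec:conclusion}

The proofs use the definition of $\hw$ only through the inequality $C(\hw)\le C(w^{(M)})$. Both theorems therefore hold for any data-dependent weight vector that satisfies it. Examples are the best single candidate according to $C$, any iterate of a descent method started at $w^{(M)}$, and $w^{(M)}$ itself. In particular, plain IWLS is asymptotically optimal in the sense of \eqref{eq:opt}. The gains from averaging reported by \citet{ZXZ2026} lie in the remainder $\TEPE(w)-\xi_n$, and explaining them would take a finer comparison than \eqref{eq:opt}. We have not treated the other theorems of that paper, such as weight concentration under correct specification.

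\section*{Supplementary Material}

One auxiliary lemma and the complete proofs of Theorems~\ref{thm:main} and~\ref{thm:grid} follow the references.

\begin{thebibliography}{99}

\bibitem[Bellec(2018)]{Bellec2018}
P.~C. Bellec. Optimal bounds for aggregation of affine estimators. \emph{Annals of Statistics}, 46:30--59, 2018.

\bibitem[Bellec and Yang(2019)]{BellecYang2019}
P.~C. Bellec and D.~Yang. The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517, 2019.

\bibitem[Hansen(2007)]{Hansen2007}
B.~E. Hansen. Least squares model averaging. \emph{Econometrica}, 75:1175--1189, 2007.

\bibitem[Kneip(1994)]{Kneip1994}
A.~Kneip. Ordered linear smoothers. \emph{Annals of Statistics}, 22:835--866, 1994.

\bibitem[Li(1987)]{Li1987}
K.-C. Li. Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. \emph{Annals of Statistics}, 15:958--975, 1987.

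\bibitem[Peng(2026)]{Peng2026}
J.~Peng. Optimal rates for aggregation of affine estimators. arXiv:2609.07166, 2026.

\bibitem[Shimodaira(2000)]{Shimodaira2000}
H.~Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. \emph{Journal of Statistical Planning and Inference}, 90:227--244, 2000.

\bibitem[Sugiyama et~al.(2007)]{Sugiyamaetal2007}
M.~Sugiyama, M.~Krauledat, and K.-R. M\"uller. Covariate shift adaptation by importance weighted cross validation. \emph{Journal of Machine Learning Research}, 8:985--1005, 2007.

\bibitem[Sugiyama and M\"uller(2005)]{SugiyamaMuller2005}
M.~Sugiyama and K.-R. M\"uller. Input-dependent estimation of generalization error under covariate shift. \emph{Statistics \& Decisions}, 23:249--279, 2005.

\bibitem[Wan et~al.(2010)]{Wanetal2010}
A.~T.~K. Wan, X.~Zhang, and G.~Zou. Least squares model averaging by Mallows criterion. \emph{Journal of Econometrics}, 156:277--283, 2010.

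\bibitem[Xu and Zhang(2024)]{XuZhang2024}
W.~Xu and X.~Zhang. On asymptotic optimality of least squares model averaging when true model is included. arXiv:2411.09258, 2024.

\bibitem[Zhang et~al.(2026)]{ZXZ2026}
Y.~Zhang, T.~Xie, and X.~Zhang. Handling covariate shift by model averaging. arXiv:2608.14025, 2026.

\end{thebibliography}

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\numberwithin{equation}{section}

\begin{center}
{\Large\bfseries Supplementary Material}
\end{center}

\section{Proofs of the theoretical results}

\subsection{Auxiliary lemma}

\begin{lemma}
\label{lem:dom}
Let $D=\max\{1,\hd_1,\dots,\hd_{n_s}\}$, and suppose that $A_M$ is positive definite. Then every $A_m$ is positive definite, $A_m^{-1}\preceq DA_M^{-1}$, and
\[
\|L(w)\|^2\le v:=D^2\tr(A_M^{-1})\qquad\text{for all }w\in\W.
\]
\end{lemma}

\begin{proof}
For $0\le d\le D$ and $0\le\lambda\le1$, we have $d^\lambda\le D$ and $d=d^{1-\lambda}d^\lambda\le Dd^\lambda$. The second inequality gives $A_M\preceq DA_m$, which proves the first two claims. The first inequality gives $\widehat\Delta_m^2\preceq D\widehat\Delta_m$, so
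\[
L_mL_m^\top=A_m^{-1}H^\top\widehat\Delta_m^2HA_m^{-1}\preceq DA_m^{-1}\preceq D^2A_M^{-1}.
\]
Taking traces yields $\|L_m\|^2\le v$, and convexity extends this bound to $L(w)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Since $\xi_n\le\overline\delta K$, Assumption~\ref{a:rate} gives $\gamma_n=o_p(1)$. Nothing else from that assumption is used before the last display.

\medskip\noindent\emph{Step 1: the IWLS fit is close to $\theta^*$.}
For any vector or matrix function $g(x,y)$ with $\E_S\|g\|^2=O(1)$,
\begin{equation}
\label{eq:avg}
\frac1{n_s}\sum_{i=1}^{n_s}\hd_i\,g(x_i,y_i)=\E_T\,g+O_p(n_s^{-1/2}+\gamma_n).
\end{equation}
Indeed, replacing $\hd_i$ by $\delta(x_i)$ changes the left side by at most $\gamma_nn_s^{-1}\sum_i\|g(x_i,y_i)\|=O_p(\gamma_n)$. The new average has mean $\E_T\,g$ and mean squared deviation at most $\overline\delta^{\,2}\E_S\|g\|^2/n_s$.

Taking $g=hh^\top$ gives $A_M/n_s=\Sigma+o_p(1)$. Chebyshev's inequality also gives $\hS=\Sigma+o_p(1)$, because $\E_T\|h\|^4\le\overline\delta K$. The eigenvalues of $\Sigma$ lie in $[c_1,\overline\delta K^{1/2}]$. Hence $A_M$ and $\hS$ are positive definite on an $\F$-measurable event of probability tending to one, and we work on that event. Lemma~\ref{lem:dom} applies there, and $D\le1+\overline\delta+\gamma_n$, so
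\begin{equation}
\label{eq:v}
v=O_p(n_s^{-1}).
\end{equation}
Next take $g=h\,(y-h^\top\theta^*)=h\,(b+\varepsilon)$. Then $\E_T\,g=0$ and $\E_S\|g\|^2\le K+\sigma^2K^{1/2}$, so \eqref{eq:avg} gives
\begin{equation}
\label{eq:iwls}
\hth_M-\theta^*=\Big(\frac{A_M}{n_s}\Big)^{-1}\frac1{n_s}\sum_{i=1}^{n_s}\hd_i\,g(x_i,y_i)=O_p(n_s^{-1/2}+\gamma_n).
\end{equation}

\medskip\noindent\emph{Step 2: the selected average is close to the IWLS fit.}
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:dom}, $|\tr\{\hS L(w)L_M^\top\}|\le\lambda_{\max}(\hS)\,v$ for all $w\in\W$. The first term of \eqref{eq:criterion} vanishes at $w^{(M)}$. Therefore $C(\hw)\le C(w^{(M)})$ implies
\begin{equation}
\label{eq:compare}
\|\hth(\hw)-\hth_M\|^2\le2\phi_n\widehat\sigma^2\,\frac{\lambda_{\max}(\hS)}{\lambda_{\min}(\hS)}\,v=O_p(\phi_n/n_s).
\end{equation}
The last equality uses \eqref{eq:v} and $\widehat\sigma^2=O_p(1)$. The latter holds because OLS minimizes the residual sum of squares, so that $(n_s-p)\widehat\sigma^2\le\|\bb+\be\|^2$, and this bound has mean at most $n_s(K+\sigma^2)$.

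\medskip\noindent\emph{Step 3: the risk is close to its lower bound.}
We have $\E(\|L_m\be\|^2\mid\F)=\sigma^2\|L_m\|^2\le\sigma^2v$. Markov's inequality, applied conditionally on $\F$, gives
\begin{equation}
\label{eq:noise}
\|L(\hw)\be\|^2\le\max_m\|L_m\be\|^2\le\sum_{m=1}^M\|L_m\be\|^2=O_p(Mv)=O_p(M/n_s).
\end{equation}
By \eqref{eq:linear},
\[
L(\hw)\bb=(\hth_M-\theta^*)+\{\hth(\hw)-\hth_M\}-L(\hw)\be,
\]
and these three terms are bounded in \eqref{eq:iwls}, \eqref{eq:compare} and \eqref{eq:noise}. Substituting into \eqref{eq:tepe} and using Lemma~\ref{lem:dom},
\[
0\le\TEPE(\hw)-\xi_n\le\lambda_{\max}(\Sigma)\{\|L(\hw)\bb\|^2+\sigma^2v\}
=O_p\Big(\frac{M+\phi_n}{n_s}+\gamma_n^2\Big).
\]
This is \eqref{eq:rate}. By the lower bound in \eqref{eq:tepe} and Assumption~\ref{a:rate},
\[
1\le\frac{\TEPE(\hw)}{\inf_{w\in\W}\TEPE(w)}\le\frac{\TEPE(\hw)}{\xi_n}=1+o_p(1),
\]
which is \eqref{eq:opt}.\qed

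\subsection{Proof of Theorem~\ref{thm:grid}}

Steps 1 and 2 above remain valid, and their bounds do not depend on the grid. We sharpen \eqref{eq:noise}.

Relabel the source observations so that $\hd_1\ge\dots\ge\hd_{n_s}$, breaking ties by the original index. The relabeling is $\F$-measurable, so given $\F$ the errors are still independent with mean zero and variance $\sigma^2$. Put $U_k=\sum_{i\le k}h(x_i)\varepsilon_i$. Kolmogorov's inequality states that
\[
\Pr\Big(\max_k\Big|\sum_{i\le k}Z_i\Big|\ge t\Big)\le t^{-2}\sum_i\E(Z_i^2)\qquad(t>0)
\]
for finitely many independent centered real variables $Z_i$. Applying it conditionally to each of the $p$ coordinates gives $\max_k\|U_k\|^2=O_p(\|H\|^2)=O_p(n_s)$.

Fix $m$, and set $a_k=\hd_k^{\lambda_m}$ for $k\le n_s$ and $a_{n_s+1}=0$. Summation by parts gives
\[
H^\top\widehat\Delta_m\be=\sum_{k=1}^{n_s}(a_k-a_{k+1})U_k .
\]
The coefficients are nonnegative and sum to $a_1\le D$. Lemma~\ref{lem:dom} gives $\lambda_{\max}(A_m^{-1})\le D\tr(A_M^{-1})$. Hence
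\begin{equation}
\label{eq:noise2}
\max_m\|L_m\be\|\le v\max_k\|U_k\|=O_p(n_s^{-1/2}).
\end{equation}
With \eqref{eq:noise2} in place of \eqref{eq:noise}, Step 3 yields $\TEPE(\hw)=\xi_n+O_p(s_n)$. It also yields \eqref{eq:opt} when $\xi_n>0$ and $s_n=o_p(\xi_n)$.

For the other two quantities, \eqref{eq:pyth} and \eqref{eq:xi} give
\[
0\le R\{\hth(\hw)\}-\xi_n\le2\lambda_{\max}(\Sigma)\{\|\hth(\hw)-\hth_M\|^2+\|\hth_M-\theta^*\|^2\}.
\]
Both squared norms are $O_p(s_n)$, by \eqref{eq:compare} and \eqref{eq:iwls}. It remains to bound their conditional means. In the upper bound of \eqref{eq:compare}, every factor except $\widehat\sigma^2$ is $\F$-measurable, and
\[
\E(\widehat\sigma^2\mid\F)\le\frac{\|\bb\|^2+n_s\sigma^2}{n_s-p}=O_p(1).
\]
So the first conditional mean is $O_p(\phi_n/n_s)$. The second equals $\|L_M\bb\|^2+\sigma^2\|L_M\|^2$. Since $L_M\bb=(\hth_M-\theta^*)-L_M\be$ and $\|L_M\|^2\le v$, it is $O_p(s_n)$ by \eqref{eq:v}, \eqref{eq:iwls} and \eqref{eq:noise2}.\qed

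\end{document}
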